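\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}

\title{\bf A Distribution-Free Kac--Rice Bound for Self-Normalized Peaks and the Detection of Structural Breaks in Piecewise Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of local extrema detect structural breaks by referring the peaks of a smoothed derivative to the peak height distribution of a Gaussian process. We prove that, after a self-normalization, Gaussian noise is asymptotically the worst case. For a raised cosine kernel of bandwidth $\gamma$ and every exchangeable noise, the expected number of peaks above any level $u\ge1$ is at most $1+\delta_\gamma$ times its Gaussian Kac--Rice value. Here $\delta_\gamma\to0$ depends on neither the level nor the noise law, and no moment, density or symmetry is assumed. For piecewise linear signals in independent noise that is identically distributed within segments, this yields a procedure with false discovery rate (FDR) at most $\alpha(1+\delta_\gamma)$ for all sequence lengths $L$, all signals and all noise laws. If the noise is i.i.d.\ with slightly more than two moments and $\gamma\gg\log L$, it detects separated breaks at the Gaussian threshold for its filter. We also find when the usual test, without self-normalization, breaks down. For a smoothly truncated Gaussian kernel, moving average noise with exponential tails and $\gamma\gg\log L$, the critical bandwidth is $(\log L)^3$ for slope changes under skewness, and $(\log L)^2$ for jumps under positive excess kurtosis. With no break present, its FDR tends to $\alpha$ above this order, to $1$ below it, and to an explicit limit at it.
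\end{abstract}

\section{Introduction}

We observe
\begin{equation}\label{eq:model}
y_t=\mu_t+z_t,\qquad t=1,\dots,L,
\end{equation}
where $z$ is noise and $\mu_t=c_j+k_jt$ for $v_{j-1}<t\le v_j$, with integers $0=v_0<v_1<\dots<v_{J+1}=L$. The change point $v_j$ has slope change $k_{j+1}-k_j$ and jump $a_j=c_{j+1}-c_j+(k_{j+1}-k_j)v_j$. Following \citet{HCZ}, we call it Type I if $a_j=0$ and Type II otherwise.

The mSTEM method of \citet{HCZ} smooths the data at bandwidth $\gamma$, takes the local extrema of a derivative as candidates, and applies the Benjamini--Hochberg (BH) procedure to their heights. Its p-values come from the tail of the height of a local maximum of a smooth, stationary, standard Gaussian process,
\begin{equation}\label{eq:F}
F_\eta(u)=1-\Phi\Big(\frac{u}{\sqrt{1-\eta^2}}\Big)+\eta e^{-u^2/2}\,\Phi\Big(\frac{\eta u}{\sqrt{1-\eta^2}}\Big),
\end{equation}
where $-\eta$ is the correlation between the process and its second derivative \citep{CLH}. The method thus depends on the noise being Gaussian. For other noise, \citet{HCZ} suggest simulating the p-values, which requires knowing the noise law.

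One may hope that smoothing makes \eqref{eq:F} valid for any noise. The central limit theorem does not settle this. An extremum at a given time has probability of order $1/\gamma$, and the multiple test uses p-values as small as $\gamma/L$. For discrete noise, the joint density in the Kac--Rice formula does not even exist. This paper determines when the hope fails, and shows how to change the statistic so that \eqref{eq:F} becomes an asymptotic upper bound for all noise laws and all levels $u\ge1$ at once.

Multiple testing of peaks was developed by \citet{SGA} and \citet{CS}, and applied to piecewise constant signals by \citet{CHS}. Peak height distributions have since been obtained for nonstationary \citep{ZCDS} and discrete \citep{CG} processes. All of this theory is Gaussian. For non-Gaussian smoothed fields, high excursions have been approximated by exponential tilting and moderate deviations \citep{RS,CL,CWTG}, under conditions on the law and on the level. \citet{LS} found a phase transition caused by skewness in the FDR of many $t$-tests, and \citet{KW} showed how the first nonzero higher cumulant selects a polylogarithmic scale for scan statistics.

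Self-normalization under sign symmetry goes back to \citet{Efron}. \citet{Pinelis} proved Efron's conjecture that a single normalized Rademacher sum has an asymptotically Gaussian tail bound. Our main theorem is an analogue for the peaks of a process, and uses his result. It is also close in spirit to the bound of \citet{Soze} on the real zeros of polynomials with exchangeable coefficients. In change point analysis, self-normalization and differencing are used for familywise inference by \citet{Fry} and \citet{GF}, respectively. Recent FDR procedures include \citet{DW} and the finite-sample permutation method of \citet{WBRC}. These works test intervals and do not concern the distribution of peak heights.

Our contributions are the following.
\begin{enumerate}
\item For raised cosine kernels and exchangeable noise, we bound the expected number of self-normalized peaks above any $u\ge1$ by $1+\delta_\gamma$ times the Gaussian value (Theorem \ref{thm:main}). The constant is asymptotically sharp. To our knowledge, this is the first such bound that is uniform in both the noise law and the level.
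\item For independent noise with a common law within each segment, we obtain $\FDR\le\alpha(1+\delta_\gamma)$ with no condition on $L$, on the signal or on those laws (Theorem \ref{thm:fdr}). We prove power consistency under moment, separation and signal strength conditions.
\item For smooth linear filters with the usual fixed standardization, and moving average noise, we find the critical bandwidths and the limiting FDR under the global null (Theorem \ref{thm:crit}). They differ between the two types of change point, because a first derivative kernel is odd and a second derivative kernel is even.
\end{enumerate}

Section \ref{sec:frame} defines the statistic and states the peak height bound. Section \ref{sec:test} gives the detection algorithm and its theory. Section \ref{sec:crit} treats the test without self-normalization, and Section \ref{sec:disc} discusses limitations. All proofs are in the appendices.

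\section{The self-normalized detection framework}\label{sec:frame}

\subsection{The smoothed derivative and its normalizer}

Fix an integer $q\ge2$. For an integer bandwidth $\gamma>q$, put $h=\pi/\gamma$ and
\[
b_\gamma(\theta)=c_q\sin\theta\,(\cos\theta+\cos h)^{q-1},\qquad b(\theta)=c_q\sin\theta\,(\cos\theta+1)^{q-1},
\]
where $c_q>0$ makes $(2\pi)^{-1}\int_{-\pi}^{\pi}b^2=1$. Thus $b$ is a multiple of the derivative of the raised cosine kernel $(1+\cos\theta)^q$. Its discrete version $b_\gamma$ vanishes at $\pi$ and $\pi\pm h$. Define
\[
\lambda_2=\frac1{2\pi}\int_{-\pi}^{\pi}(b')^2,\qquad \lambda_4=\frac1{2\pi}\int_{-\pi}^{\pi}(b'')^2,\qquad \eta=\frac{\lambda_2}{\sqrt{\lambda_4}}<1,\qquad \omega=\sqrt{\frac{\lambda_4}{\lambda_2}} .
\]
For $q=2$, one has $\eta=4/5$ and $\omega=\sqrt{5/2}$.

For a sequence $(x_i)$, the smoothed derivative and its normalizer are
\begin{align}
S_t&=\sum_{j=1}^{\gamma-1}b_\gamma(jh)(x_{t+j}-x_{t-j}),\label{eq:S}\\
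\hat\sigma_t^2&=\sum_{j=1}^{\gamma-1}b_\gamma(jh)^2(x_{t+j}-x_{t-j})^2+(\log\gamma)\max_{t-\gamma<i,i'\le t+\gamma}(x_i-x_{i'})^2 .\label{eq:sig}
\end{align}
Put $T_t=S_t/\hat\sigma_t$, with $0/0=0$. The last term in \eqref{eq:sig} guards against windows dominated by a few observations.

We call $t$ a local maximum of $S$ if $S_{t-1}<S_t\ge S_{t+1}$, and a local minimum if it is a local maximum of $-S$. Extrema are located on $S$, and only their heights are normalized. Since $b_\gamma(\pi-h)=0$, both $T_t$ and the status of $t$ depend only on $x_i$ for $t-\gamma<i\le t+\gamma$.

\subsection{A distribution-free peak height bound}

\begin{theorem}\label{thm:main}
There are numbers $\delta_\gamma\ge0$, depending only on $\gamma$ and $q$ and tending to $0$ as $\gamma\to\infty$, with the following property. If $(x_i)_{t-\gamma<i\le t+\gamma}$ is exchangeable, then for every $u\ge1$,
\begin{equation}\label{eq:main}
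\PP\big(t\text{ is a local maximum of }S,\ T_t\ge u\big)\le(1+\delta_\gamma)\,\frac{\omega}{2\gamma}\,F_\eta(u).
\end{equation}
If the $x_i$ are i.i.d.\ from a fixed nondegenerate law with $\E x_1^2\log(1+|x_1|)<\infty$, then for each fixed $u\ge1$ the ratio of the two sides tends to $1$ as $\gamma\to\infty$.
\end{theorem}

The factor $\omega/(2\gamma)$ is the Gaussian Kac--Rice rate of local maxima per observation. In \eqref{eq:main}, the law may be Cauchy, skewed or lattice, and both the law and $u$ may depend on $\gamma$. Applying the theorem to $-x$ gives the bound for minima.

\subsection{Main ideas}

The proof uses two symmetries of the window.

The first is \emph{reflection}. Exchanging $x_{t+j}$ and $x_{t-j}$ flips the sign of one term of $S_t$ and of its second difference. It leaves the central first difference unchanged, because the derivative of an odd kernel is even. We can therefore condition on $t$ being nearly a critical point and still treat the height as a Rademacher sum.

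The second is \emph{rotation}. When the window is rotated cyclically, $S_t$ traces out a trigonometric polynomial of degree at most $q$. Such a polynomial has at most $q$ local maxima, whatever the data. Averaging over the $2\gamma$ rotations supplies the factor $1/\gamma$ and takes the place of the density in the Kac--Rice formula.

\section{Multiple change point detection for linear models}\label{sec:test}

\subsection{The algorithm}

We remove the unknown slopes by one of the transformations
\begin{align}
x_i&=y_{i+\gamma}-y_{i-\gamma}, & H&=2,\label{eq:x1}\\
x_i&=y_i-\tfrac12(y_{i-2\gamma}+y_{i+2\gamma}), & H&=3.\label{eq:x2}
\end{align}
With \eqref{eq:x1}, $S_t$ is the difference of two adjacent slope estimates, and its mean peaks at a Type I change point. With \eqref{eq:x2}, it is a smoothed first derivative minus a local estimate of the baseline slope, as is needed for Type II. The test at $t$ uses only the data in $W_t=(t-H\gamma,t+H\gamma]$, and we consider those $t$ with $W_t\subset(0,L]$.

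\begin{algo}[Self-normalized testing of local extrema]\label{alg}
\hfill
\begin{enumerate}
\item \emph{Smoothing.} Form $x$ by \eqref{eq:x1} or \eqref{eq:x2}, and compute $S$.
\item \emph{Candidate peaks.} Keep the local maxima with $T_t\ge1$ and the local minima with $T_t\le-1$.
\item \emph{P-values.} Give each candidate the value $p_t=F_\eta(|T_t|)$.
\item \emph{Multiple testing.} Let $\bar m=\omega L/\gamma$. Call a set $\mathcal R$ of candidates admissible if its points are at least $2H\gamma$ apart and $p_t\le\alpha|\mathcal R|/\bar m$ for all $t\in\mathcal R$. Report a largest admissible set, breaking ties by a fixed rule.
\end{enumerate}
\end{algo}

Step 4 is a BH rule restricted to disjoint windows. The device of restricting BH to independent sets is taken from \citet{NF}. A greedy pass from left to right finds the largest number $N(r)$ of separated candidates with $p_t\le\alpha r/\bar m$. The reported set then has size $\max\{r:N(r)\ge r\}$.

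\subsection{Error and power definitions}

The null region $\mathbb S_0$ consists of those $t$ whose window $W_t$ lies in one segment, that is, $|t-v_j|\ge H\gamma$ for all $j$. For the reported set $\mathcal R$, let
\[
\FDR=\E\,\frac{|\mathcal R\cap\mathbb S_0|}{|\mathcal R|\vee1},\qquad
\mathrm{Power}=\frac1J\sum_{j=1}^J\PP\big(\text{some }t\in\mathcal R\text{ has }|t-v_j|<3H\gamma\big).
\]
The reported windows are disjoint, so no change point accounts for two true discoveries. For i.i.d.\ centered noise with variance $\sigma^2$, write $s_\gamma^2=\mathrm{Var}(S_t)$ and
\[
\SNR_j=\max_{|t-v_j|\le H\gamma}|\E S_t|/s_\gamma .
\]
We show in Appendix \ref{app:B} that, for separated change points, large $\gamma$ and either transformation,
\begin{equation}\label{eq:snr}
\SNR_j\asymp\big(|a_j|\gamma^{1/2}+|k_{j+1}-k_j|\gamma^{3/2}\big)/\sigma .
\end{equation}

\subsection{FDR control and power consistency}

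\begin{theorem}\label{thm:fdr}
Apply Algorithm \ref{alg} to \eqref{eq:model} with $\alpha\in(0,1)$.

\noindent(i) Suppose the $z_t$ are independent, and identically distributed within each segment. For every $L$, every signal and every choice of the noise laws,
\[
\FDR\le\alpha(1+\delta_\gamma)\,|\mathbb S_0|/L .
\]

\noindent(ii) Suppose the $z_t$ are i.i.d.\ from a fixed centered nondegenerate law with $\E z_1^2\log(1+|z_1|)<\infty$. Suppose $J\ge1$ and all segments are longer than $6H\gamma$. As $L\to\infty$, let
\[
u_L\to\infty,\qquad u_L^2=o(\gamma),\qquad u_L^2\ge2\log\frac{L}{\gamma J}.
\]
If $\min_j\SNR_j\ge(1+\delta)u_L$ for a fixed $\delta>0$, then $\mathrm{Power}\to1$.
\end{theorem}

The level $\sqrt{2\log(L/(\gamma J))}$ is, to first order, the BH threshold for $J\ll L/\gamma$ discoveries among Gaussian peaks. Part (ii) shows that the same level suffices under an unknown non-Gaussian law. It places no restriction on the ratio of slope change to jump.

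\begin{remark}
Suppose the noise is stationary and $d$-dependent. Average the data over blocks of equal length, omitting $d$ observations between blocks. The averaged noise is i.i.d., and linear stretches remain linear. Part (i) therefore applies to the averaged series, with no knowledge of the covariances.
\end{remark}

\section{Critical bandwidths without self-normalization}\label{sec:crit}

\subsection{Peak heights under non-Gaussian noise}

We now return to the fixed standardization of mSTEM. Let the $\eps_i$ be i.i.d.\ with mean $0$ and variance $1$. We assume that, where there is no signal, the statistic has the following form.

\medskip\noindent(K) $X_t=\sum_ig_{i-t}\eps_i$, where $g_i=\gamma^{-1/2}K_\gamma(i/\gamma)$, $\sum g_i=0$ and $\sum g_i^2=1$. The functions $K_\gamma$ and $K$ are smooth and supported in a fixed interval $[-H,H]$, and $K_\gamma=K+O(1/\gamma)$ in every $C^r$ norm.

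\medskip
For example, let $z$ be a finite moving average of $\eps$ whose coefficients have nonzero sum. Smooth $y$ with an even, smooth, compactly supported kernel $w$, and standardize the $\ell$th difference. Then (K) holds with $K=\pm w^{(\ell)}/\|w^{(\ell)}\|_2$. The case $\ell=2$ is the Type I statistic of \citet{HCZ} on the integer grid. The case $\ell=1$, with the baseline slope known and subtracted, is their Type II statistic.

In this section and Appendix \ref{app:C}, we put
\[
\lambda_2=\int(K')^2,\quad\lambda_4=\int(K'')^2,\quad\eta=\frac{\lambda_2}{\sqrt{\lambda_4}},\quad\nu=\frac1{2\pi}\sqrt{\frac{\lambda_4}{\lambda_2}},\quad A_r=\int K^r .
\]
For Type II, $A_3=0$. For Type I, $A_3\ne0$ when $w$ is the Gaussian density $\phi$ cut off smoothly and far enough out, because $\int(\phi'')^3=-2/(9\sqrt3\,\pi)$. We use the following tail condition.

\medskip\noindent(T) $\gamma/\log L\to\infty$, and there are $B_L\to\infty$ such that $L\,\PP(|\eps|>B_L)\to0$ and, for every $c>0$,
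\[
\limsup_{L\to\infty}\E\Big[|\eps|^5e^{c|\eps|\sqrt{(\log L)/\gamma}};\ |\eps|\le B_L\Big]<\infty .
\]

Under (T), the cumulants $\kappa_3=\E\eps^3$ and $\kappa_4=\E\eps^4-3$ exist. Conditioning every $\eps_i$ on $|\eps_i|\le B_L$ changes the law of the data by $o(1)$ in total variation.

\begin{proposition}\label{prop:peak}
Assume (K), (T) and $L/\gamma\to\infty$, and condition the $\eps_i$ in this way. Uniformly for $-\infty\le u\le3\sqrt{\log L}$,
\[
\PP(0\text{ is a local maximum of }X,\ X_0\ge u)=\frac{\nu}{\gamma}F_\eta(u)\,e^{\Psi(u\vee0)+o(1)},
\]
where
\[
\Psi(u)=\frac{\kappa_3A_3u^3}{6\sqrt\gamma}+\frac{(\kappa_4A_4-3\kappa_3^2A_3^2)u^4}{24\gamma}+O\Big(\frac{u^5}{\gamma^{3/2}}\Big).
\]
\end{proposition}

This is a Cram\'er expansion for peaks. It needs no density, so it includes lattice noise.

\subsection{The limiting FDR}

Give a local maximum of $X$ the p-value $F_\eta(X_t)$ and a local minimum the p-value $F_\eta(-X_t)$. Apply the ordinary BH procedure at level $\alpha$ to all extrema. A rejection at $t$ is false if $t\in\mathbb S_0$, which now means that $X_{t-1},X_t,X_{t+1}$ contain no signal.

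\begin{theorem}\label{thm:crit}
Assume (K), $\gamma\to\infty$ and $L/\gamma\to\infty$.

\noindent(i) Assume (T) and one of the following three cases, which define $\rho\in[1,\infty]$:
\[
\rho=\begin{cases}
1,&(\log L)^3/\gamma\to0,\\
\cosh\big(\kappa_3A_3\sqrt{2\tau}/3\big),&\kappa_3A_3\ne0,\quad(\log L)^3/\gamma\to\tau\in[0,\infty],\\
\exp\big(\kappa_4A_4\tau/6\big),&\kappa_3A_3=0,\quad\kappa_4>0,\quad(\log L)^2/\gamma\to\tau\in[0,\infty].
\end{cases}
\]
If there is no change point, then $\FDR\to\min(1,\alpha\rho)$.

\noindent(ii) Under (T) and the same three cases, $\limsup\FDR\le\alpha\rho$ for any signals such that $\liminf|\mathbb S_0|/L>0$ and the number of rejections tends to infinity in probability.

\noindent(iii) Suppose instead that $L\,\PP(|\eps|>c\sqrt{\gamma\log L})\to\infty$ for every $c>0$. If there is no change point, then $\FDR\to1$.
\end{theorem}

The table lists the resulting critical bandwidths. With no change point and $\log L\ll\gamma\ll L$, the FDR tends to $\alpha$ if $\gamma$ is of larger order than the entry, and to $1$ if it is of smaller order.

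\begin{center}
\begin{tabular}{lcc}
\hline
Tail of $\eps$ & Type I, $\kappa_3A_3\ne0$ & Type II, $\kappa_4>0$\\
\hline
$\E e^{c|\eps|}<\infty$ for some $c>0$ & $(\log L)^3$ & $(\log L)^2$\\
$-\log\PP(|\eps|>x)\asymp x^\beta$, $0<\beta\le1/2$ & $(\log L)^{2/\beta-1}$ & $(\log L)^{2/\beta-1}$\\
$\PP(|\eps|>x)\asymp x^{-p}$, $p>5$ & $L^{2/p}/\log L$ & $L^{2/p}/\log L$\\
\hline
\end{tabular}
\end{center}

A better kernel cannot remove the obstruction, since $A_4>0$. If $\eps$ has exponential tails and $\kappa_4>0$, every filter satisfying (K) fails for $\log L\ll\gamma\ll(\log L)^2$. Theorem \ref{thm:fdr}(i), in contrast, needs no relation between $\gamma$ and $L$.

\section{Discussion}\label{sec:disc}

\subsection{Bandwidth and kernel}

The bound \eqref{eq:main} holds at every bandwidth, but our proof gives no rate for $\delta_\gamma$. We therefore make no numerical claim for small $\gamma$. The rotation argument needs a kernel that is a trigonometric polynomial on its window. We do not know whether the same uniform bound holds for all smooth kernels.

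\subsection{Classification of change points}

Algorithm \ref{alg} controls the rate at which breaks are reported where none exists. By \eqref{eq:snr}, each transformation responds to both types, so we do not claim error control for the type of a reported break. That would require a null hypothesis containing a slope change, under which the transformed window is no longer exchangeable.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

We use three known results.
\begin{itemize}
\item For independent Rademacher signs $s_j$, a unit vector $e$ and $u>0$, \citet[Theorem 1.1]{Pinelis} gives
\begin{equation}\label{eq:pin}
\PP\Big(\sum e_js_j\ge u\Big)\le(1+15/u)(1-\Phi(u)).
\end{equation}
\item Let $(x_i)$ be a uniform random permutation of $n$ numbers with sum $0$, sum of squares $1$ and maximal modulus tending to $0$. If the scores $f_i$ are bounded, $\sum f_i=0$ and $n^{-1}\sum f_i^2\to v>0$, then $\sum f_ix_i$ converges in law to $N(0,v)$ \citep{Hajek}.
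\item Consider a smooth stationary standard Gaussian process whose first two derivatives have variances $\lambda_2$ and $\lambda_4>\lambda_2^2$. Almost surely, its critical points are nondegenerate and none has a prescribed height. Its local maxima above $u$ have rate $(2\pi)^{-1}\sqrt{\lambda_4/\lambda_2}\,F_\eta(u)$ \citep{CLH,AW}.
\end{itemize}
From \eqref{eq:F}, $\omega F_\eta(u)\sim\sqrt{\lambda_2}\,e^{-u^2/2}$ as $u\to\infty$.

Take $t=0$ and $n=2\gamma$, so that $h=2\pi/n$. Condition on the multiset of the $n$ values in the window. A constant window has no extremum, and the event in \eqref{eq:main} is invariant under increasing affine maps. We may thus assume that $(x_i)$ is a uniform random permutation of fixed numbers with
\[
\sum x_i=0,\qquad\sum x_i^2=1 .
\]
Put $M=\max|x_i|$, and let $\cM$ be the event that $0$ is a local maximum. Constants $c,C>0$ depend only on $q$.

\subsection{The two symmetries}

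\emph{Rotation.} Read the indices $-\gamma<i\le\gamma$ modulo $n$, and define
\[
G_\gamma(\theta)=\sum_ib_\gamma(ih-\theta)x_i .
\]
This is a trigonometric polynomial of degree at most $q$ with mean zero. Since $b_\gamma$ vanishes at $\pi$ and $\pi\pm h$, we have $S_j=G_\gamma(jh)$ for $j=-1,0,1$. The rotation $(x_i)\mapsto(x_{i+j})$ preserves the law of $x$ and replaces $G_\gamma$ by $G_\gamma(\cdot+jh)$. Hence, for any event $\mathcal E$,
\begin{equation}\label{eq:rot}
\PP(\mathcal E)=n^{-1}\,\E\,\#\{j\bmod n:\ (x_{i+j})_i\in\mathcal E\}.
\end{equation}
Let
\[
D_1(\theta)=\frac{G_\gamma(\theta+h)-G_\gamma(\theta-h)}{2h},\qquad
D_2(\theta)=\frac{G_\gamma(\theta+h)-2G_\gamma(\theta)+G_\gamma(\theta-h)}{h^2}.
\]
We omit the argument when $\theta=0$. Since $S_{\pm1}-S_0=\pm hD_1+h^2D_2/2$,
\begin{equation}\label{eq:max}
D_2<0\quad\text{and}\quad|D_1|\le h|D_2|/2\qquad\text{on }\cM .
\end{equation}

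\emph{Reflection.} Let $\cG$ be generated by $x_0$, $x_\gamma$ and the unordered pairs $\{x_j,x_{-j}\}$, $1\le j<\gamma$. Put $d_j=x_j-x_{-j}$. Given $\cG$, we can write $d_j=s_j|d_j|$ with independent Rademacher signs. The weights of $D_1$ are even in $i$, so $D_1$ is $\cG$-measurable. The weights of $D_2$ come from the odd function
\[
\tilde b_\gamma(\theta)=\{b_\gamma(\theta+h)-2b_\gamma(\theta)+b_\gamma(\theta-h)\}/h^2 .
\]
Therefore $S_0=\langle a,s\rangle$ and $D_2=\langle\beta,s\rangle$, for the $\cG$-measurable vectors
\[
a=\big(b_\gamma(jh)|d_j|\big)_j,\qquad\beta=\big(\tilde b_\gamma(jh)|d_j|\big)_j .
\]
Write $U=|a|\le C$ and $B=|\beta|$. By \eqref{eq:max}, $B>0$ on $\cM$.

If $U>0$, put $r=-\langle a,\beta\rangle/U$ and decompose $\beta=-ra/U+B'e$. Here $e$ is a unit vector orthogonal to $a$, and $r^2+B'^2=B^2$. Define
\[
T^*=S_0/U,\qquad W=\langle e,s\rangle,\qquad Z=(T^{*2}+W^2)^{1/2}.
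\]
Then
\begin{equation}\label{eq:D2}
D_2=-rT^*+B'W,\qquad|D_2|\le BZ .
\end{equation}
If $U=0$, set $T^*=Z=0$. In all cases, $T_0\ge u$ implies $T^*\ge u$.

\subsection{Three lemmas}

\begin{lemma}\label{lem:ball}
Let $A_0\in\cG$, and let $A\supset A_0$ be invariant under rotations. For $v\ge1$,
\[
\PP(A_0,\ B>0,\ |D_1|\le vhB)\le Cvh\,\PP(A).
\]
\end{lemma}

\begin{proof}
The Paley--Zygmund inequality gives $\PP(|D_2|\ge B/2\mid\cG)\ge3/16$. The event in the lemma belongs to $\cG$, so its probability is at most
\[
\tfrac{16}3\,\PP(A,\ D_2\ne0,\ |D_1|\le2vh|D_2|).
\]
By \eqref{eq:rot}, it suffices to show that at most $Cv$ grid points $\theta=jh$ satisfy $D_2(\theta)\ne0$ and $|D_1(\theta)|\le2vh|D_2(\theta)|$. Put $Q(\theta)=G_\gamma(\theta+h)-G_\gamma(\theta)$. At such a point $Q\not\equiv0$ and
\begin{equation}\label{eq:Q}
|Q(\theta)+Q(\theta-h)|\le4v\,|Q(\theta)-Q(\theta-h)| .
\end{equation}
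Since $Q$ is real and has mean zero, it is a multiple of $e^{-\mathrm iq'\theta}\prod_{l=1}^{2q'}(e^{\mathrm i\theta}-\zeta_l)$ with $1\le q'\le q$ and $\zeta_l\ne0$. Also $|e^{\mathrm i\theta}-\zeta|\ge\mathrm{dist}(\theta,\arg\zeta)/\pi$, with distance taken on the circle.

Let $\Lambda=40qv$, and suppose $\theta$ is at distance at least $\Lambda h$ from every $\arg\zeta_l$. Then $\Lambda h\le\pi$. On $[\theta-h,\theta]$, the function $Q$ has no zero and $|Q'/Q|\le q+4\pi q/(\Lambda h)$. Hence $|\log\{Q(\theta)/Q(\theta-h)\}|\le5\pi q/\Lambda$, and
\[
\frac{|Q(\theta)-Q(\theta-h)|}{|Q(\theta)+Q(\theta-h)|}\le\tanh\frac{5\pi q}{2\Lambda}<\frac1{4v}.
\]
So \eqref{eq:Q} holds at no more than $2q(2\Lambda+1)$ grid points.
\end{proof}

\begin{lemma}\label{lem:tail}
For $v\ge1$, $\PP(\cM,\ Z\ge v)\le Chv^3e^{-v^2/2}$.
\end{lemma}

\begin{proof}
On $\{U>0\}$ we have $\E(e^{g_1T^*+g_2W}\mid\cG)\le e^{(g_1^2+g_2^2)/2}$. Integrating over independent $N(0,\lambda)$ variables $g_1,g_2$ gives $\E(e^{\lambda Z^2/2}\mid\cG)\le1/(1-\lambda)$ for $0\le\lambda<1$. With $\lambda=1-v^{-2}$,
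\[
\PP(Z\ge v\mid\cG)\le Cv^2e^{-v^2/2}.
\]
On $\cM\cap\{v+l\le Z<v+l+1\}$, equations \eqref{eq:max} and \eqref{eq:D2} give $B>0$ and $|D_1|\le(v+l+1)hB$. Condition on $\cG$ and apply Lemma \ref{lem:ball} with $A_0$ the whole space. Summing over $l\ge0$ gives the bound $Ch\sum_l(v+l)^3e^{-(v+l)^2/2}$, which proves the lemma.
\end{proof}

For small $\delta>0$, let $A_0(\delta)\in\cG$ be the event that
\[
\max\big(|U^2-1|,\ |\langle a,\beta\rangle+\lambda_2|,\ |B^2-\lambda_4|\big)>\delta .
\]
Let $A(\delta)$ be the event that some rotation of $x$ belongs to $A_0(\delta)$.

\begin{lemma}\label{lem:lim}
If $\gamma\to\infty$ and $M\to0$, then $\PP(A(\delta))\to0$. Moreover, $G_\gamma$ converges in law, coefficientwise, to a stationary Gaussian trigonometric polynomial $G$ such that $G,G',G''$ have variances $1,\lambda_2,\lambda_4$.
\end{lemma}

\begin{proof}
Apply the permutation central limit theorem to linear combinations of the scores $\cos(lih)$ and $\sin(lih)$, $1\le l\le q$. This gives the second claim, with covariance $(2\pi)^{-1}\int b(s)b(s+\theta)\,ds$.

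Each of $U^2$, $\langle a,\beta\rangle$ and $B^2$ has the form
\begin{equation}\label{eq:quad}
\sum_if(ih)x_i^2-2\sum_{j=1}^{\gamma-1}f(jh)x_jx_{-j},
\end{equation}
with $f=b_\gamma^2$, $b_\gamma\tilde b_\gamma$ or $\tilde b_\gamma^2$. These are trigonometric polynomials of degree at most $2q$ with bounded coefficients. Their constant terms tend to $1$, $-\lambda_2$ and $\lambda_4$. For $0<|l|\le2q$, the sum $\sum_ie^{\mathrm ilih}x_i^2$ has mean zero and variance at most $2\sum x_i^4\le2M^2$. So the first sum in \eqref{eq:quad} converges in probability to the required limit, uniformly over rotations.

Call the second sum $Y$. A sum of $x_{i_1}^{e_1}\cdots x_{i_k}^{e_k}$ over distinct indices is a fixed polynomial in the power sums $\sum x_i^e$, $e\ge1$, all of which lie in $[-1,1]$. Thus a mixed moment involving $k$ distinct indices is $O(n^{-k})$. In $\E Y^4$, the terms involving $k$ distinct pairs therefore total $O(n^kn^{-2k})$. The terms with $k=1$ total at most $C(\sum x_i^4)^2/n$. It follows that
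\[
\E Y^4\le C(M^4/n+n^{-2})=o(1/n).
\]
Markov's inequality and a union bound over the $n$ rotations finish the proof.
\end{proof}

\subsection{Completion of the proof}

Since $|T^*|\le\sqrt\gamma$, we may assume $u\le\sqrt\gamma$. In particular, \eqref{eq:main} holds with some finite $\delta_\gamma$ for each $\gamma$. It remains to show that
\[
\limsup\frac{n\,\PP(\cM,\ T_0\ge u)}{\omega F_\eta(u)}\le1
\]
along every sequence of bandwidths $\gamma\to\infty$, multisets and levels $u\ge1$. Passing to a subsequence, we are in one of three cases.

\medskip\noindent\emph{Case 1: $M$ is bounded away from $0$.} The range of the window is at least $M$, and $U\le C$. So $T_0\ge u$ implies $Z\ge u(1+cM^2\log\gamma)^{1/2}$. By Lemma \ref{lem:tail}, the probability is $o(he^{-u^2/2})$.

\medskip\noindent\emph{Case 2: $M\to0$ and $u\to u_\infty<\infty$.} If $j$ is a local maximum of the sequence $G_\gamma(jh)$, then $G_\gamma$ has a local maximum at least as high in $((j-1)h,(j+1)h)$. These intervals are disjoint for distinct maxima, so there are at most $q$ such $j$. Off $A(\delta)$, every rotation has $\hat\sigma_0\ge1-\delta$. By \eqref{eq:rot},
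\[
n\,\PP(\cM,\ T_0\ge u)\le q\,\PP(A(\delta))+\E\,\#\{\text{strict local maxima of }G_\gamma\text{ of height}\ge(1-\delta)u\}.
\]
The count is bounded by $q$ and is almost surely continuous at the limit $G$. By Lemma \ref{lem:lim}, the right side tends to $\omega F_\eta((1-\delta)u_\infty)$. Let $\delta\downarrow0$.

\medskip\noindent\emph{Case 3: $M\to0$ and $u\to\infty$.} Fix a small $\delta$ and write $A_0=A_0(\delta)$. By Lemma \ref{lem:tail}, the event $Z\ge(1+\delta)u$ contributes $o(he^{-u^2/2})$. We may thus suppose that $T^*\ge u$ and $Z<(1+\delta)u$, so that $|W|\le2\sqrt\delta\,u$.

On $\cM$ we then have $B>0$ and $|D_1|\le uhB$. Conditioning on $\cG$ and using \eqref{eq:pin} and Lemmas \ref{lem:ball} and \ref{lem:lim}, the contribution of $A_0$ is at most
\[
Cuh\,\PP(A(\delta))\,(1-\Phi(u))=o(he^{-u^2/2}).
\]
On $\cM\cap A_0^c$, equations \eqref{eq:max} and \eqref{eq:D2} give
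\[
|D_1|\le\epsilon:=(\lambda_2+C\sqrt\delta)\,uh/2 .
\]
Note that $\epsilon\to0$ and $\epsilon/h\to\infty$. Conditioning on $\cG$ again,
\begin{equation}\label{eq:c3}
\PP(\cM,\ T_0\ge u)\le(1+o(1))(1-\Phi(u))\,\PP(A_0^c,\ |D_1|\le\epsilon)+o(he^{-u^2/2}).
\end{equation}
We claim that
\begin{equation}\label{eq:loc}
\PP(A_0^c,\ |D_1|\le\epsilon)\le(1+o(1))\,\frac{2\epsilon}{\sqrt{2\pi\lambda_2}} .
\end{equation}

Fix a small $\kappa>0$. On $A_0^c$ we have $B^2\ge\lambda_4/2$, while $\max|\beta_j|\le CM\to0$. The Berry--Esseen theorem gives $\PP(|D_2|<\kappa\mid\cG)\le C\kappa+o(1)$ there. Hence, by \eqref{eq:rot},
\begin{equation}\label{eq:N}
(1-C\kappa-o(1))\,\PP(A_0^c,\ |D_1|\le\epsilon)\le\frac h{2\pi}\,\E N,
\end{equation}
where $N=\#\{j\bmod n:|D_1(jh)|\le\epsilon,\ |D_2(jh)|\ge\kappa\}$.

We first show that $hN/\epsilon$ is bounded. The coefficients of $G_\gamma$ are at most $C\sqrt n$, so $\sup_\theta|D_2(\theta)-D_1'(\theta)|\le Ch^2\sqrt n\to0$. For large $\gamma$, the points counted by $N$ therefore lie in $\{\theta:|D_1'(\theta)|\ge\kappa/2\}$. This set consists of at most $4q$ arcs. On each arc, $|D_1(\theta)|\le\epsilon$ holds on an interval of length at most $4\epsilon/\kappa$. Thus $N\le4q(4\epsilon/(\kappa h)+1)$.

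By the Skorokhod representation, we may assume that $G_\gamma\to G$ almost surely. Then $D_1(\cdot)\to G'$ in $C^1$. The zeros of $G'$ are simple and $h/\epsilon\to0$, so
\[
\limsup\frac{hN}\epsilon\le\sum_{\theta:\,G'(\theta)=0}\frac2{|G''(\theta)|}=\lim_{s\downarrow0}\frac1s\,\mathrm{Leb}\{\theta:|G'(\theta)|\le s\}.
\]
By Fatou's lemma, the right side has expectation at most $4\pi/\sqrt{2\pi\lambda_2}$. Since $hN/\epsilon$ is bounded, the same bound holds for $\limsup\E\,hN/\epsilon$. Substituting in \eqref{eq:N} and letting $\kappa\downarrow0$ proves \eqref{eq:loc}.

Finally, $1-\Phi(u)\le e^{-u^2/2}/(u\sqrt{2\pi})$. So \eqref{eq:c3} and \eqref{eq:loc} give
\[
\PP(\cM,\ T_0\ge u)\le(1+C\sqrt\delta+o(1))\,\frac h{2\pi}\sqrt{\lambda_2}\,e^{-u^2/2}.
\]
Letting $\delta\downarrow0$ completes the proof of \eqref{eq:main}.

\medskip\noindent\emph{Sharpness.} The moment condition gives $\gamma\,\PP(x_1^2>c\gamma/\log\gamma)\to0$ for every $c>0$. After normalization, this means that $M^2\log\gamma\to0$ in probability. Take deterministic multisets with $M^2\log\gamma\to0$. By Lemma \ref{lem:lim}, $\hat\sigma_0\to1$ in probability, uniformly over rotations. Each local maximum of $G$ above $u$ then yields a rotation in $\cM\cap\{T_0\ge u\}$, with probability tending to one. So the bound in Case 2 is attained. Since $n\,\PP(\cM)\le q$ for every multiset, bounded convergence removes the conditioning. \qed

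\section{Proof of Theorem \ref{thm:fdr}}\label{app:B}

\emph{Part (i).} Let $t\in\mathbb S_0$. Under \eqref{eq:x1} or \eqref{eq:x2}, the $x_i$ with $t-\gamma<i\le t+\gamma$ use disjoint sets of observations, and the linear signal contributes the same constant to each. They are therefore i.i.d. Applying Theorem \ref{thm:main} to $x$ and $-x$,
\begin{equation}\label{eq:pval}
\PP(t\text{ is a candidate},\ p_t\le s)\le(1+\delta_\gamma)\,\omega s/\gamma\qquad\text{for all }s>0 .
\end{equation}

Let $R_t$ be the largest $r\ge1$ for which there are $r-1$ candidates with p-values at most $\alpha r/\bar m$, lying at least $2H\gamma$ from each other and from $t$. It is a function of the data outside $W_t$, and so is independent of the data in $W_t$.

Suppose $t\in\mathcal R$. The set $\mathcal R\setminus\{t\}$ shows that $R_t\ge|\mathcal R|$, and hence $p_t\le\alpha R_t/\bar m$. Adding $t$ to a set that attains $R_t$ then gives an admissible set, so $R_t\le|\mathcal R|$ by maximality. Thus $|\mathcal R|=R_t$. By independence and \eqref{eq:pval},
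\[
\FDR\le\sum_{t\in\mathbb S_0}\E\,\frac{\mathbf 1\{t\text{ is a candidate},\ p_t\le\alpha R_t/\bar m\}}{R_t}\le|\mathbb S_0|\,(1+\delta_\gamma)\frac{\omega\alpha}{\gamma\bar m}.
\]
This is the stated bound.

\medskip\noindent\emph{Part (ii).} Fix a change point $v$ with jump $a$ and slope change $k$, and put $\Delta=|a|+\gamma|k|$. The statistic $S$ annihilates linear sequences $y$. Let $K$ be its limiting weight function on $y$. Riemann sums give, for $|t-v|\le H\gamma$,
\[
\gamma^{-1}\E S_t=a\,g'\Big(\frac{t-v}\gamma\Big)+\gamma k\,g\Big(\frac{t-v}\gamma\Big)+o(\Delta),\qquad g(s)=\int K(x)(x+s)_+\,dx .
\]
The function $g$ is nonzero and supported in $[-H,H]$, so $g$ and $g'$ are linearly independent. Since $s_\gamma\asymp\sigma\sqrt\gamma$, this proves \eqref{eq:snr}.

The normalizer is a seminorm of the data, so $\hat\sigma_t(y)\le\hat\sigma_t(\mu)+\hat\sigma_t(z)$. For $|t-v|\le H\gamma$, the transformed signal has range at most $C\Delta$ in the window. Hence
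\[
\hat\sigma_t(\mu)/s_\gamma\le C\Delta/\sigma\le C\,\SNR/\sqrt\gamma .
\]

Next, $\max_{|t-v|\le H\gamma}\hat\sigma_t(z)/s_\gamma\le1+o_P(1)$. Indeed, the range term in \eqref{eq:sig} is uniformly $o_P(\gamma)$ by the moment condition. For the sum in \eqref{eq:sig}, write $z=z'+z''$ with $z'_i=z_i\mathbf 1\{|z_i|\le B\}$. The sum formed from $z'$ has independent bounded terms and mean $s_\gamma^2\,\mathrm{Var}(z_1')/\sigma^2$. Hoeffding's inequality and a union bound show that it is within $o_P(\gamma)$ of its mean, uniformly in $t$. The sum formed from $z''$ is at most $C\sum_{|i-v|\le2H\gamma}(z''_i)^2$, whose mean is at most $C\gamma\,\E(z_1'')^2$. The triangle inequality and $B\to\infty$ give the claim.

Suppose the maximum defining $\SNR$ is attained with $\E S_t>0$; the other sign is symmetric. We have $\E S_t=0$ at $t=v\pm H\gamma$, and $\SNR\to\infty$. Apply Chebyshev's inequality at these three points. With probability tending to one, the leftmost maximizer $\hat t$ of $S$ on $[v-H\gamma,v+H\gamma]$ is interior, and hence is a local maximum. It satisfies
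\[
T_{\hat t}\ge\frac{(1-o(1))\,\SNR}{1+o(1)+C\,\SNR/\sqrt\gamma}\ge(1+\delta/2)u_L .
\]
The last step uses monotonicity in $\SNR$ and $u_L=o(\sqrt\gamma)$. Then $p_{\hat t}=o(e^{-u_L^2/2})=o(J/\bar m)$. Call $v$ successful if this happens. The probability of success tends to one uniformly over the change points.

With probability tending to one, at least $J/2$ change points are successful. Their maximizers form an admissible set, so $|\mathcal R|\ge J/2$. If one of these maximizers were at least $2H\gamma$ from every point of $\mathcal R$, adding it would give a larger admissible set. So every successful change point is at distance less than $3H\gamma$ from $\mathcal R$. \qed

\section{Proofs for Section \ref{sec:crit}}\label{app:C}

\subsection{Tilting and a local limit theorem}

Assume (T). Condition each $\eps_i$ on $|\eps_i|\le B_L$ and recenter it. Recentering does not affect $X_t$, since $\sum g_i=0$. Let $\psi$ be the resulting cumulant generating function.

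By H\"older's inequality, its second, third and fourth derivatives at $0$ differ from $1,\kappa_3,\kappa_4$ by $O(L^{-1/5})$. By (T), the laws tilted by $|s|\le c\sqrt{(\log L)/\gamma}$ have bounded fifth moments, so $\psi^{(5)}$ is bounded there. Uniformly for $0\le\xi\le4\sqrt{\log L}$, it follows that
\[
\Lambda(\xi):=\sum_i\psi(\xi g_i)=\frac{\xi^2}2+\frac{\kappa_3A_3\xi^3}{6\sqrt\gamma}+\frac{\kappa_4A_4\xi^4}{24\gamma}+O\Big(\frac{\xi^5}{\gamma^{3/2}}\Big)+o(1),
\]
and that $\Lambda''(\xi)=1+o(1)$. For $0<u\le3\sqrt{\log L}$, the equation $\Lambda'(\xi)=u$ thus has a solution $\xi=u(1+o(1))$. It minimizes $\Lambda(\xi)-\xi u$, and minimizing the expansion gives
\begin{equation}\label{eq:leg}
\Lambda(\xi)-\xi u=-u^2/2+\Psi(u)+o(1).
\end{equation}

Let $\PP_\xi$ have density $e^{\xi X_0-\Lamb(\xi)}$ with $\Lamb=\Lambda$. Under it, the $\eps_i$ are independent, with variances tending to $1$ uniformly and bounded fifth moments. Define
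\[
X(s)=\gamma^{-1/2}\sum_iK_\gamma(i/\gamma-s)\eps_i,\quad D_1=\frac\gamma2(X_1-X_{-1}),\quad D_2=\gamma^2(X_1-2X_0+X_{-1}).
\]
The event $\cM$ that $0$ is a local maximum lies between $\{|D_1|<-D_2/(2\gamma)\}$ and $\{|D_1|\le-D_2/(2\gamma)\}$. Let $r(s)=\int K(x)K(x-s)\,dx$. Since $\psi'(s)=s(1+o(1))$,
\begin{equation}\label{eq:mean}
\E_\xi X(\cdot)=\xi\{r+o(1)\}\ \text{ in }C^2,\qquad\E_\xi D_2=-\xi(\lambda_2+o(1)).
\end{equation}
Taylor's formula and telescoping of $\psi(\xi g_{i\pm1})-\psi(\xi g_i)$ give
\[
\sum_i(g_{i\pm1}-g_i)\psi'(\xi g_i)=O\Big(\xi\sum_i(g_{i+1}-g_i)^2\Big)=O(\xi/\gamma^2).
\]
Therefore $\E_\xi D_1=O(\xi/\gamma)=o(1)$.

\begin{lemma}\label{lem:llt}
Let $Z$ be $(X_0,D_1,D_2)$ centered under $\PP_\xi$. Let $f$ be the centered Gaussian density whose covariance is the Gram matrix of $\mathbf K=(K,-K',K'')$. For fixed $\delta>0$, uniformly in $\xi$ and over cubes $Q$ of side $\delta/\gamma$,
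\[
\PP_\xi(Z\in Q)=\int_Qf+o(|Q|).
\]
The same holds for subvectors of $Z$. It also holds, with the covariance halved, for the contribution of the even indices $i$ and for that of the odd ones.
\end{lemma}

\begin{proof}
We follow the Fourier method of \citet{Stone}. The weight of $\eps_i$ in $Z$ is $\gamma^{-1/2}\{\mathbf K(i/\gamma)+O(1/\gamma)\}$, and only $O(\gamma)$ weights are nonzero. The coordinates of $\mathbf K$ are linearly independent, since $K$ is nonzero and compactly supported. The characteristic function $\chi$ of $Z$ converges pointwise to $\hat f$ by Lyapunov's theorem. Bounded third moments give $|\chi(\theta)|\le e^{-c|\theta|^2}$ for $|\theta|\le c\sqrt\gamma$.

Fix $M$ and let $c\sqrt\gamma\le|\theta|\le M\gamma$. Take independent copies $\eps,\eps'$ of the original noise variable. Choose $R$ so that $E=\{|\eps|,|\eps'|\le R,\ |\eps-\eps'|\ge1/R\}$ has positive probability. For large $L$, each tilted law dominates half the original law on $[-R,R]$, up to translation. Its characteristic function therefore satisfies
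\[
1-|\chi_i(s)|^2\ge\tfrac14\,\E[1-\cos(s(\eps-\eps'));\,E].
\]
Put $k=\langle\theta/|\theta|,\mathbf K\rangle$ and $\lambda=|\theta||\eps-\eps'|/\sqrt\gamma$. On $E$ we have $c/R\le\lambda\le2RM\sqrt\gamma$. Replacing the sum over $i$ by an integral costs $O(1+\lambda)=o(\gamma)$, so
\[
\sum_i(1-|\chi_i|^2)\ge\frac\gamma4\,\E\Big[\int(1-\cos\lambda k(s))\,ds;\,E\Big]-o(\gamma),
\]
where $\chi_i$ is evaluated at the weight of $\eps_i$ in $\langle\theta,Z\rangle$. Uniformly in the direction of $\theta$, the function $k$ has compact support, $\sup|k|\ge c_0$ and $\sup|k'|\le C_0$. A change of variables bounds the integral below by $C_0^{-1}\int_0^{c_0}(1-\cos\lambda x)\,dx$, which is bounded away from zero. Hence $|\chi(\theta)|\le e^{-c'\gamma}$, and $\int_{|\theta|\le M\gamma}|\chi-\hat f|\to0$.

By Fourier inversion, $\gamma^3\E_\xi\,\varphi(\gamma(Z-x))\to f(x)\int\varphi$ uniformly in $x$, for every continuous integrable $\varphi$ with compactly supported Fourier transform. The indicator of a cube lies between two such functions whose integrals are arbitrarily close. This proves the first claim. The argument is unchanged for subvectors and for indices of one parity.
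\end{proof}

In particular, each of these vectors falls in a box with sides at least $1/\gamma$ with probability at most $C$ times its volume.

\subsection{Proof of Proposition \ref{prop:peak}}

It suffices to treat sequences $u$ that are bounded above, for which we take $\xi=0$, and sequences $u\to\infty$, for which we take $\Lambda'(\xi)=u$. Put $w=e^{-\xi(X_0-u)}\mathbf 1\{\cM,\ X_0\ge u\}$, reading the exponential as $1$ if $\xi=0$. The probability sought is $\E_\xi w$ if $\xi=0$, and $e^{\Lambda(\xi)-\xi u}\,\E_\xi w$ otherwise.

Let $N$ be the $C^2[-8H,8H]$ norm of $X(\cdot)-\E_\xi X(\cdot)$. Split this process into the contributions of even and of odd $i$. By Sobolev's inequality, the norm of each has bounded fourth moment. Let $B\ge1$. On $\cM\cap\{B<N\le2B\}$, one of the two halves has norm above $B/2$, and $|D_1|\le C(\xi+B)/\gamma$.

Condition on that half and apply the box bound to the other. If $\xi=0$, apply it to $D_1$. If $\xi\ge1$, apply it to $(X_0,D_1)$, cutting $[u,\infty)$ into intervals of length $1/\xi$. Summing over dyadic multiples of $B$ gives
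\begin{equation}\label{eq:trunc}
\E_\xi[w;\,N>B]\le\frac C{\gamma B^4}\Big(1+\frac B{1+\xi}\Big).
\end{equation}
We may therefore restrict the centered $X_0$ and $D_2$ to $[-B,B]$, and let $B\to\infty$ at the end.

If $\xi=0$, tile the remaining region by cubes of side $\delta/\gamma$. The region has volume $O(1/\gamma)$, and the cubes meeting its boundary have total volume $O(\delta/\gamma)$. Lemma \ref{lem:llt} and Rice's formula give
\[
\gamma\,\E w=\int_u^\infty\int_{-\infty}^0|d|\,f(x,0,d)\,dd\,dx+o(1)=\nu F_\eta(u)+o(1).
\]

If $\xi\to\infty$, the part with $X_0-u>B/\xi$ contributes $O(e^{-B}/\gamma)$, by the box bound. In the rest, \eqref{eq:mean} shows that $\cM$ confines $D_1$ to an interval about $0$ of length $(\lambda_2+o(1))\xi/\gamma$. Both this length and $1/\xi$ tend to zero and are of larger order than $1/\gamma$. Since $\E_\xi D_1=o(1)$, Lemma \ref{lem:llt} gives
\[
\E_\xi w\sim\frac1\xi\cdot\frac{\lambda_2\xi}\gamma\int f(0,0,d)\,dd=\frac{\sqrt{\lambda_2}}{2\pi\gamma}=\frac{\nu\eta}\gamma .
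\]
Now use \eqref{eq:leg} and $F_\eta(u)\sim\eta e^{-u^2/2}$. \qed

\medskip
The same estimates show that high peaks are isolated. We have $r''(0)<0$ and $|r(s)|<1$ for $s\ne0$. If $N\le cu$ with $c$ small, then by \eqref{eq:mean}, $X(\cdot)$ is strictly concave on a fixed interval about $0$, and $|X(\cdot)|<u$ on $[-8H,8H]$ outside the middle half of that interval. Taking $B=cu$ in \eqref{eq:trunc}, we find a constant $u_0$ such that, for large $L$ and $u_0\le u\le3\sqrt{\log L}$,
\begin{equation}\label{eq:iso}
\PP\big(\text{another extremum }t\text{ has }|t|\le7H\gamma,\ |X_t|\ge u\ \big|\ \cM,\ X_0\ge u\big)\le Cu^{-4}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:crit}}

\emph{Parts (i) and (ii).} Conditioning the noise changes the FDR by $o(1)$. Let $m$ be the number of extrema, $V(x)$ the number of null extrema with p-value at most $x$, and $n=\E V(1)\asymp L/\gamma$. Apply Proposition \ref{prop:peak} to $X$ and to $-X$, which reverses the sign of $A_3$.

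For fixed $s>0$, the level $u=F_\eta^{-1}(s/n)$ satisfies $u^2=2\log n+O(1)$. If $\tau>0$, then $\log n\sim\log L$. Since $u=o(\sqrt\gamma)$, the first nonzero term of $\Psi$ dominates the others. It follows that
\begin{equation}\label{eq:EV}
\E V(s/n)\to\rho s,\qquad\E V(x)\le(\rho+o(1))\,nx\quad\text{uniformly for }1/n\le x\le1 .
\end{equation}

Cut time into blocks of length $\lceil3H\gamma\rceil$. Let $V_i(x)$ be the contribution of block $i$ to $V(x)$, and let $I_i(x)=\mathbf 1\{V_i(x)\ge1\}$. These variables are $1$-dependent in $i$. So, using \eqref{eq:iso} for small $x\ge L^{-2}$,
\begin{equation}\label{eq:blocks}
\mathrm{Var}\sum_iI_i(x)\le3\,\E V(x),\qquad\E\sum_i\{V_i(x)-I_i(x)\}\le\frac{C\,\E V(x)}{\log^2(1/x)} .
\end{equation}

On compact intervals, the noise process $X(\cdot)$ converges in law in $C^2$ to the Gaussian process with covariance $r$. This follows from Lyapunov's theorem and Sobolev's inequality. Its number of extrema in a block therefore converges in law. The mean also converges to the mean of the limit, by Proposition \ref{prop:peak}, so these counts are uniformly integrable. The weak law of large numbers gives $V(x)-\E V(x)=o_P(n)$ for each fixed $x$. In particular $m\ge(1-o_P(1))n$, and $m/n\to1$ in probability if there is no change point.

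Suppose $\rho<\infty$. For every $\delta>0$,
\begin{equation}\label{eq:unif}
\lim_{B\to\infty}\limsup_{L\to\infty}\PP\big(V(x)>(1+\delta)\rho nx\text{ for some }x\in[B/n,1]\big)=0 .
\end{equation}
To see this, use monotonicity to reduce to a geometric grid of values of $x$. The weak law handles the finitely many grid points above a small $x_0$. At each remaining point, \eqref{eq:EV} and \eqref{eq:blocks} bound the probability by $C_\delta\{1/(nx)+1/\log^2(1/x)\}$. These bounds sum to at most $C_\delta'\{1/B+1/\log(1/x_0)\}$, which proves \eqref{eq:unif}.

If BH makes $R$ rejections, then $V(\alpha R/m)$ of them are false. When $R\to\infty$ in probability, \eqref{eq:unif} and the lower bound on $m$ show that this number is at most $(\alpha\rho+o_P(1))R$. This proves (ii), which is trivial for $\rho=\infty$.

With no change point, $\FDR=\PP(R>0)$. Let $\rho<\infty$, and apply the Chen--Stein approximation \citep{AGG} to the smallest p-values of the blocks. For fixed $s$, adjacent blocks satisfy
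\[
\sum_{|i-i'|\le1}\E I_i(s/n)\,\E I_{i'}(s/n)\to0,\qquad\sum_i\E\,I_i(s/n)I_{i+1}(s/n)\to0,
\]
the latter by \eqref{eq:iso}. With \eqref{eq:EV} and \eqref{eq:blocks}, this shows that the points $np_t$ converge to a Poisson process $\Gamma_1<\Gamma_2<\cdots$ of rate $\rho$. The ballot theorem \citep{Takacs} gives
\[
\PP(\Gamma_j\le\alpha j\text{ for some }j\ge1)=\min(1,\alpha\rho).
\]
Considering finitely many ranks $j$ shows that $\liminf\PP(R>0)\ge\min(1,\alpha\rho)$. If $\alpha\rho<1$, then \eqref{eq:unif} shows that $R$ is tight, which gives the matching upper bound.

If $\rho=\infty$, then \eqref{eq:EV} and \eqref{eq:blocks} give $V(\alpha/(2n))\ge1$ with probability tending to one. Hence $\PP(R>0)\to1$.

\medskip\noindent\emph{Part (iii).} Here the noise is not conditioned. Let $\pi_L=\PP(|\eps|>c\sqrt{\gamma\log L})$. Chebyshev's inequality gives $\gamma\pi_L\to0$. Choose $i_0$ maximizing $|g_i|$, so that $|g_{i_0}|\asymp\gamma^{-1/2}$.

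Take a set of $\lceil\gamma\rceil$ consecutive indices, and two flanking times at distance $\lceil2H\gamma\rceil$ from it. For $i$ in the set, let $E_i$ be the event that $|\eps_i|>c\sqrt{\gamma\log L}$, while $X_{i-i_0}-g_{i_0}\eps_i$ and the two flanking values of $X$ lie in $[-3,3]$. These three quantities are independent of $\eps_i$, so $\PP(E_i)\ge2\pi_L/3$. Also $\PP(E_i\cap E_{i'})\le\pi_L^2$. By Bonferroni's inequality, $\PP(\bigcup E_i)\ge\gamma\pi_L/2$ for large $L$.

The series contains of order $L/\gamma$ independent copies of this configuration, and $L\pi_L\to\infty$. So one of the events occurs with probability tending to one. For large $c$, it produces an extremum of height at least $2\sqrt{\log L}$ between the flanking times. Its p-value is $O(L^{-2})$, which is less than $\alpha/m$ because $m\le L$. \qed

\subsection{The entries of the table}

In the first row, (T) holds with $B_L=\infty$. In the other two rows, a bandwidth of smaller order than the entry satisfies the hypothesis of Theorem \ref{thm:crit}(iii). A bandwidth of larger order satisfies $(\log L)^3/\gamma\to0$, and it remains to check (T).

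In the second row, take $B_L=(C\log L)^{1/\beta}$ with $C$ large. Then $x\sqrt{(\log L)/\gamma}=o(x^\beta)$ uniformly for $x\le B_L$.

In the third row, choose $L^{1/p}\ll B_L\ll\sqrt{\gamma\log L}$. Since $x/\log(e+x)$ is increasing, $x\sqrt{(\log L)/\gamma}=o(\log(e+x))$ uniformly for $x\le B_L$. In both rows (T) follows.

\end{document}
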